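# THE EXACT CONVERGENCE RATES OF THE MATRIX SPLITTING METHOD FOR THE SYMMETRIC POSITIVE SEMIDEFINITE SECOND-ORDER CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang [*SIAM J. Optim.*, 24 (2014), pp. 1178–1205] proved that the matrix splitting method for the second-order cone linear complementarity problem converges linearly when the matrix is symmetric and positive definite. We determine all rates of the method when the matrix is only symmetric and positive semidefinite, the problem is solvable, and the splitting is regular. Every sequence of iterates converges to a solution, either at least linearly or with an error of exact order $r^{-\alpha}$ after $r$ steps. If $m_0\ge1$ of the cones have dimension at least three, then the exponents $\alpha$ that occur form a finite set, which depends only on $m_0$ and is described by a midpoint rule. This set is $\{1/2\}$ for one cone and $\{1/2,1/4,1/6\}$ for two, and it has ten elements for three. Its least element is $1/(2^{m_0+1}-2)$, and its union over all $m_0$ is the set of rationals in $(0,1/2]$. For a given problem, the slowest exponent is the same for all regular splittings, and we give a necessary and sufficient condition for linear convergence from every initial point. The same midpoint rule classifies the optimal Hölder exponents in the error bound for these problems.

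**Key words.** second-order cone, linear complementarity problem, matrix splitting method, regular splitting, exact convergence rate, error bound, mediated set

**AMS subject classifications.** 90C33, 65K05, 90C25

## 1. Introduction.

Let $M\in\mathbb R^{n\times n}$ be symmetric and positive semidefinite, and let $q\in\mathbb R^n$. The second-order cone linear complementarity problem (SOCLCP) asks for a vector $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad \langle x,Mx+q\rangle=0, \tag{1.1}$$

where

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad \mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}:\|x_2\|\le x_1\}.$$

Factors of dimension one or two are polyhedral, and we write $m_0$ for the number of factors with $n_i\ge3$. The solutions of (1.1) are the minimizers of

$$f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle$$

over $\mathcal K$. Throughout the paper, the solution set $\mathcal S$ is assumed to be nonempty. It may be unbounded.

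The matrix splitting method writes $M=B+C$ and solves, at each step, a complementarity problem with the simpler matrix $B$. For the classical linear complementarity problem, Luo and Tseng [14, 15] proved that regular splittings converge, and do so linearly, whether or not $M$ is singular. Hayashi et al. [9] carried the method over to (1.1). Zhang and Yang [22] designed an efficient block successive overrelaxation (BSOR) version and proved linear convergence for positive definite $M$. For singular $M$ they either regularize the problem or require $B-M$ to be symmetric and positive definite, and they obtain no rate. Thus the counterpart of the Luo–Tseng theorem for semidefinite $M$ was left open.

General theory gives one-sided information about this case. Systems of second-order cone constraints admit Hölder error bounds with exponent $2^{-d}$, where $d$ counts facial reduction steps [12, 13]. Such bounds lead to upper estimates for the error of descent methods [2, 4] and of alternating projections [8]. Strict complementarity yields local linear convergence of several first-order methods [7, 11], and Park [17] relates uniform contraction of the block Gauss–Seidel method to quadratic growth. Two-sided estimates are known for alternating projections in particular configurations [16] and for gradient flows of analytic functions [6]. To our knowledge, these works do not determine which rates occur for (1.1).

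The answer turns out to be combinatorial. Call a finite nonempty set $V\subset(0,1)$ *mediated* if each of its points is the midpoint of two distinct points of $V\cup\{0,1\}$. Put

$$\Theta_k=\{\min V:\ V\text{ is mediated and }|V|\le k\},\qquad \alpha(\theta)=\frac{\theta}{2(1-\theta)}. \tag{1.3}$$

Our main contribution is to prove that every sequence $\{x^r\}$ generated with a regular splitting converges to a solution $\bar x$, and that it either converges at least linearly or satisfies

$$\|x^r-\bar x\|\asymp r^{-\alpha(\theta)},\qquad f(x^r)-f(\bar x)\asymp r^{-1-2\alpha(\theta)} \tag{1.4}$$

for some $\theta\in\Theta_{m_0}$ (Theorem 5.4). The subproblems may be solved inexactly, with the tolerance used in [15, 22]. Conversely, for every $\mathcal K$, each $\theta\in\Theta_{m_0}$ occurs for suitable $M$ and $q$ (Theorem 5.6). Table 1 shows the first cases. In particular, a sequence that does not converge linearly is never faster than $r^{-1/2}$. Since $\Theta_0$ is empty, the theorem of Luo and Tseng is the case $m_0=0$.

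*Table 1. All exponents of sublinear convergence for $m_0\le3$.*

| $m_0$ | Exponents $\alpha$ |
|---|---|
| 0 | none |
| 1 | $1/2$ |
| 2 | $1/2,\ 1/4,\ 1/6$ |
| 3 | $1/2,\ 3/8,\ 1/3,\ 3/10,\ 1/4,\ 1/6,\ 1/8,\ 1/10,\ 1/12,\ 1/14$ |

A second contribution concerns a fixed problem. Its optimal error bound exponent $\theta^*$ always belongs to $\Theta_{m_0}\cup\{1\}$, and a condition on $\ker M$ decides whether $\theta^*=1$ (Theorem 4.2). If $\theta^*=1$, all sequences converge linearly. Otherwise, for every regular splitting, the slowest rate is $r^{-\alpha(\theta^*)}$, and it is attained from an open set of initial points (Theorem 5.5). No choice of relaxation parameters or block order can therefore improve the slowest exponent.

Several ideas in the proofs have earlier sources. Mediated sets were introduced by Reznick [20]. They have been used to *construct* second-order cone representations of power functions [21], and our examples are of that kind. The new direction is the converse: every sublinear rate of every problem (1.1) comes from a mediated set. Midpoint inequalities between orders of magnitude also underlie the tropical approach to semidefinite programming in [1]. Following the ratios of the objective gap to powers of the distance is an idea of Kurdyka, Mostowski, and Parusiński [10] for gradient flows. Our condition for $\theta^*=1$ is akin to Pataki's characterization of well-behaved conic systems [18].

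Section 2 states the algorithm and the basic facts on $\Theta_k$. Section 3 proves convergence of the iterates. Section 4 contains the geometric part of the argument and the error bound, and section 5 derives the rates. Section 6 closes with some remarks.

**Notation.** The norm is Euclidean, and $\|x\|_M^2=\langle x,Mx\rangle$. The $i$th block of $x$ is $x_{[i]}\in\mathbb R^{n_i}$, and $J=\operatorname{diag}\{1,-I\}$ has the size of the block on which it acts. For a convex set, $\Pi$ denotes the projection onto it and $\mathcal T$ its tangent cone; ri, aff, and bd denote the relative interior, affine hull, and boundary. For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ is bounded away from $0$ and $\infty$. The letters $c,c'$ denote positive constants that may change from line to line.

## 2. The matrix splitting algorithm and the set of exponents.

### 2.1. The algorithm.

A splitting $M=B+C$ is *regular* if the smallest eigenvalue $\gamma$ of the symmetric part of $B-C$ is positive. We fix such a splitting and a tolerance $\zeta\in[0,\gamma/2)$, and we study the scheme of [15, 22].

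> **Algorithm 1.** Choose $x^0\in\mathcal K$. For $r=0,1,\dots$, find $x^{r+1}$ such that
> $$x^{r+1}=\Pi_{\mathcal K}\bigl(x^{r+1}-Bx^{r+1}-Cx^r-q+h^r\bigr)$$
> for some $h^r$ with $\|h^r\|\le\zeta\|x^{r+1}-x^r\|$.

Since $2B=M+(B-C)$ is positive definite, a step with $h^r=0$ always exists. The lower triangular BSOR splitting of [22] is regular when $M$ has a positive diagonal and the relaxation parameters lie in $(0,2)$.

Write

$$F(x)=f(x)-\min_{\mathcal K}f,\qquad F_r=F(x^r),\qquad D_r=F_r-F_{r+1},\qquad \Delta_r=\|x^{r+1}-x^r\|.$$

The next lemma is standard [15], and it is the only property of the algorithm that we use.

**Lemma 2.1.** *With $a=\gamma/2-\zeta$ and $b=\|C\|+\zeta$,*

$$D_r\ge a\Delta_r^2,\qquad F_{r+1}-F(z)\le b\Delta_r\|z-x^{r+1}\|\quad\text{for all }z\in\mathcal K. \tag{2.1}$$

*Proof.* Let $p=x^{r+1}-x^r$ and $y=Bx^{r+1}+Cx^r+q-h^r$. Then $\langle y,z-x^{r+1}\rangle\ge0$ for all $z\in\mathcal K$. The choice $z=x^r$ gives

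$$-D_r=\langle y,p\rangle-\tfrac12\langle p,(B-C)p\rangle+\langle h^r,p\rangle\le-a\|p\|^2.$$

The second inequality follows from the convexity of $f$ and $\nabla f(x^{r+1})=y+Cp+h^r$. ∎

In particular, the sequence is constant once $F_r=0$. We count this as linear convergence.

### 2.2. Mediated sets.

**Lemma 2.2.** *Let $\Xi\subset\{1,\dots,s-1\}$. Suppose that each $j\in\Xi$ is assigned indices $j^-<j<j^+$ in $\Xi\cup\{0,s\}$. Then, for given $u_0$, $u_s$, and $g_j$, the system*

$$2u_j-u_{j^-}-u_{j^+}=g_j,\qquad j\in\Xi,$$

*has exactly one solution.*

*Proof.* Suppose that a solution of the homogeneous system has a positive maximum, and let $j$ be the largest index at which it is attained. The $j$th equation shows that it is also attained at $j^+$, a contradiction. Negative minima are excluded in the same way. ∎

**Lemma 2.3.** *For $k\ge1$, $\Theta_k$ is a finite set of rationals with least element $2^{-k}$ and greatest element $1/2$. Every rational in $(0,1/2]$ belongs to some $\Theta_k$.*

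*Proof.* The points of a mediated set, in increasing order, solve a system of Lemma 2.2 with $u_0=0$, $u_s=1$, and $g=0$. There are finitely many such systems with at most $k$ unknowns, and their solutions are rational.

Write $v=(v^-+v^+)/2$ with $v^-<v<v^+$. For $\theta=\min V$ we have $\theta^-=0$, so $\theta\le1/2$. Since $v^+\le2v$, and the chain $\theta<\theta^+<\theta^{++}<\cdots$ reaches $1$ in at most $k$ steps, we also have $\theta\ge2^{-k}$. The sets $\{1/2\}$ and $\{2^{-k},\dots,1/4,1/2\}$ attain these bounds. Finally, if $i,N$ are positive integers with $2i\le N$, then $\{i/N,(i+1)/N,\dots,(N-1)/N\}$ is mediated. ∎

Solving the systems with at most three unknowns gives

$$\Theta_1=\{\tfrac12\},\qquad \Theta_2=\{\tfrac12,\tfrac13,\tfrac14\},\qquad \Theta_3=\{\tfrac12,\tfrac37,\tfrac25,\tfrac38,\tfrac13,\tfrac14,\tfrac15,\tfrac16,\tfrac17,\tfrac18\}.$$

For example, $\{1/3,2/3\}$ and $\{3/7,5/7,6/7\}$ are mediated. Applying $\alpha(\cdot)$ yields Table 1. Note that $\alpha(2^{-k})=1/(2^{k+1}-2)$ and that $\alpha$ maps the rationals in $(0,1/2]$ onto themselves.

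## 3. Convergence analysis.

### 3.1. Preliminary properties.

For $x^*\in\mathcal S$ and $y^*=Mx^*+q$,

$$F(x)=\langle y^*,x\rangle+\tfrac12\|x-x^*\|_M^2, \tag{3.1}$$

and both terms are nonnegative on $\mathcal K$. Hence $y^*$ does not depend on the choice of $x^*$, and

$$\mathcal S=\{x\in\mathcal P:\ M(x-x^*)=0\},\qquad\text{where }\mathcal P=\{x\in\mathcal K:\langle y^*,x\rangle=0\}.$$

The face $\mathcal P$ is a product of cones $\mathcal P_i$. Here $\mathcal P_i=\mathcal K^{n_i}$ if $y^*_{[i]}=0$, and $\mathcal P_i=\{0\}$ if $y^*_{[i]}\in\operatorname{int}\mathcal K^{n_i}$. In the remaining case $\mathcal P_i$ is the ray through $Jy^*_{[i]}$.

**Lemma 3.1.** *There is a $c>0$ such that $\operatorname{dist}(x,\mathcal P)^2\le c\|x\|F(x)$ for all $x\in\mathcal K$.*

*Proof.* Consider one block $x=(x_1,x_2)$ and the corresponding block $y\ne0$ of $y^*$. If $y$ is an interior point, then $\|x\|\le c\langle y,x\rangle$. Otherwise $y=\sigma(1,-u)$ with $\sigma>0$ and $\|u\|=1$, and

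$$\|x-x_1(1,u)\|^2\le2x_1(x_1-\langle u,x_2\rangle)=2x_1\langle y,x\rangle/\sigma.$$

Sum over the blocks and use (3.1). ∎

We measure the steepness of $F$ at $x\in\mathcal K$ by the distance needed to halve it,

$$H(x)=\min\{\|z-x\|:\ z\in\mathcal K,\ F(z)\le F(x)/2\}.$$

By convexity, $H(x)\le\operatorname{dist}(x,\mathcal S)/2$.

**Lemma 3.2.** *There are $c_0,c_1>0$, depending only on $a$ and $b$, such that, whenever $F_r>0$,*

$$\sqrt{D_r}\ge\frac{F_r}{c_0\bigl(\sqrt{F_r}+H(x^r)\bigr)},\qquad \Delta_r\le c_1\bigl(\sqrt{F_r}+H(x^r)\bigr)\frac{D_r}{F_r}. \tag{3.2}$$

*Proof.* Let $z$ attain the minimum in $H(x^r)$. By (2.1) and $D_r\le F_r$,

$$\frac{F_r}2\le D_r+b\Delta_r\bigl(H(x^r)+\Delta_r\bigr)\le\sqrt{D_r}\Bigl[\Bigl(1+\frac ba\Bigr)\sqrt{F_r}+\frac b{\sqrt a}H(x^r)\Bigr].$$

This is the first inequality. The second follows from it and $\Delta_r\le D_r/\sqrt{aD_r}$. ∎

### 3.2. Convergence.

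For bounded sequences, convergence follows from the usual Łojasiewicz argument [2, 4]. Since $\mathcal S$ may be unbounded, we need an error bound that grows more slowly than $\|x\|$.

We use the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le c|\phi|^\beta$ for some $\beta\in(0,1)$. Let $\mathcal C$ be a closed semialgebraic cone and $\Lambda$ a linear map. Applying the inequality on the unit sphere and scaling gives

$$\operatorname{dist}(p,\mathcal C\cap\ker\Lambda)\le c\|p\|^{1-\beta}\|\Lambda p\|^\beta\qquad(p\in\mathcal C). \tag{3.3}$$

The exponent $\beta$ may be decreased at will.

**Lemma 3.3.** *There is a $\nu\in(0,1/2]$ with the following property. For each $\bar F>0$ there is a $c>0$ such that*

$$\operatorname{dist}(x,\mathcal S)\le c(1+\|x\|)^{1-\nu}F(x)^\nu\qquad\text{for all }x\in\mathcal K\text{ with }F(x)\le\bar F.$$

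*Proof.* Let $R=1+\|x\|$. We apply (3.3) twice, with a common $\beta$.

First take $\mathcal C=\mathcal K$ and $\Lambda x=(Mx,\langle y^*,x\rangle)$. Then $x^*+(\mathcal C\cap\ker\Lambda)\subset\mathcal S$, and $\|\Lambda x\|\le c$ by (3.1). Therefore $\operatorname{dist}(x,\mathcal S)\le cR^{1-\beta}$.

Next take $\mathcal C=\mathcal K\times\mathbb R_+$ and $\Lambda(x,t)=(M(x-tx^*),\langle y^*,x\rangle)$. There is a point $(x',t')\in\mathcal C\cap\ker\Lambda$ within distance $cRF(x)^{\beta/2}$ of $(x,1)$. If $t'\le1$, then $x'+(1-t')x^*\in\mathcal S$. If $t'>1$, then $x'/t'\in\mathcal S$. In both cases $\operatorname{dist}(x,\mathcal S)\le cR^2F(x)^{\beta/2}$.

The geometric mean of the two bounds with weights $1-\beta/4$ and $\beta/4$ is at most $cR^{1-\beta/2}F(x)^{\beta^2/8}$. So we can take $\nu=\beta^2/8$. ∎

**Theorem 3.4.** *Every sequence generated by Algorithm 1 converges to some $\bar x\in\mathcal S$, and*

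$$\|x^r-\bar x\|\le\sum_{j\ge r}\Delta_j\le cF_r^\nu. \tag{3.4}$$

*The constant $c$ can be chosen uniformly for $x^0$ in a bounded subset of $\mathcal K$.*

*Proof.* By concavity, $\nu F_r^{\nu-1}D_r\le F_r^\nu-F_{r+1}^\nu$. Lemmas 3.2 and 3.3 thus give

$$\Delta_r\le c(1+\|x^r\|)^{1-\nu}\bigl(F_r^\nu-F_{r+1}^\nu\bigr).$$

Hence $R_N=1+\max_{r\le N}\|x^r\|$ satisfies $R_N\le R_0+cR_N^{1-\nu}F_0^\nu$, and so $R_N$ is bounded. Summation gives convergence and (3.4). Finally, (2.1) with $z=x^*$ shows that $F_r\to0$. ∎

## 4. The error bound.

### 4.1. Orders of magnitude near a solution.

The following proposition is the heart of the paper. It considers points that lie far from a solution compared with their residual. Either their distance is one of finitely many powers of the residual, or they can be pushed arbitrarily many times farther out at no cost.

**Proposition 4.1.** *Let $\bar x\in\mathcal S$. Suppose that $x^k\in\mathcal K$ and $\delta_k>0$ satisfy*

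$$0<d_k:=\|x^k-\bar x\|\to0,\qquad \delta_k/d_k\to0,\qquad F(x^k)\le\delta_k^2.$$

*Then, along a subsequence, at least one of the following holds:*

(i) *$d_k\asymp\delta_k^\theta$ for some $\theta\in\Theta_{m_0}$;*

(ii) *for every $t>0$ there are points $z^k\in\mathcal K$, defined for large $k$, with*

$$F(z^k)\le\delta_k^2,\qquad z^k-\bar x=t(x^k-\bar x)+o(d_k).$$

*Proof.* We suppress the index $k$ and pass to subsequences finitely many times.

*Step 1: an expansion with constant vectors.* Let $\tilde x=\Pi_{\mathcal P}(x)$. By Lemma 3.1 and (3.1), $\tilde x-x=O(\delta)$ and $M(\tilde x-\bar x)=O(\delta)$. Let $\mathcal N=\ker M\cap\operatorname{span}\mathcal P$ and $e_1=\Pi_{\mathcal N}(\tilde x-\bar x)$. Since $M$ is injective on the orthogonal complement of $\mathcal N$ in $\operatorname{span}\mathcal P$, we have $\tilde x-\bar x=e_1+O(\delta)$. In particular, $\|e_1\|/\delta\to\infty$.

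Given $e_j$, we may assume that $\|e_j\|/\delta$ is bounded or tends to infinity. In the first case we stop and put $s=j$. In the second we may assume that $e_j/\|e_j\|\to v_j$, and we set

$$\varepsilon_j=\langle e_j,v_j\rangle,\qquad e_{j+1}=e_j-\varepsilon_jv_j=o(\varepsilon_j).$$

The vectors $v_j\in\mathcal N$ are orthonormal, so the process stops, with $s\ge2$. We obtain

$$\tilde x=\bar x+\sum_{j=1}^{s-1}\varepsilon_jv_j+e,\qquad e\in\operatorname{span}\mathcal P,\quad e=O(\delta).$$

Choose $v_s$ to be so large a multiple of a point of $\operatorname{ri}\mathcal P$ that $\delta v_s-e\in\mathcal P$. Put $v_0=\bar x$, $\varepsilon_0=1$, and $\varepsilon_s=\delta$. Then

$$\sum_{j=0}^s\varepsilon_jv_j\in\mathcal P,\qquad \frac{\varepsilon_{j+1}}{\varepsilon_j}\to0\ \ (0\le j<s),\qquad x-\bar x=\varepsilon_1v_1+o(d). \tag{4.1}$$

The vectors $v_0,\dots,v_s$ do not depend on $k$.

*Step 2: each cone imposes at most one inequality.* For a constant vector $u=(u_0,\dots,u_s)$, let

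$$\eta_j=\exp(u_j)\,\varepsilon_j,\qquad z(u)=\sum_{j=0}^s\eta_jv_j.$$

Call block $i$ *free* if, for every $u$, we have $z(u)_{[i]}\in\mathcal P_i$ for all large $k$. A block with $\mathcal P_i=\{0\}$ is free. For any other block, let $j_1$ be the first index with $(v_{j_1})_{[i]}\ne0$, and denote this vector by $p$. It belongs to $\mathcal P_i$ by (4.1). If $p\in\operatorname{ri}\mathcal P_i$, the block is free. This covers the rays.

There remains the case $\mathcal P_i=\mathcal K^{n_i}$ and $p\in\operatorname{bd}\mathcal K^{n_i}\setminus\{0\}$. Here $p\perp Jp$. For $w\perp\{p,Jp\}$ and $\lambda>0$, evaluating the quadratic form of $J$ shows that

$$\lambda p+w+\mu Jp\in\mathcal K^{n_i}\iff\|w\|^2\le2\lambda\mu\|p\|^2. \tag{4.2}$$

Decompose $(v_j)_{[i]}=\lambda_jp+w_j+\mu_jJp$ in this way. The coefficient of $p$ in $z(u)_{[i]}$ is $(1+o(1))\eta_{j_1}$.

Let $j_3$ be the first index with $\mu_{j_3}\ne0$. It exists because $(v_s)_{[i]}$ is an interior point, and $j_3>j_1$. By (4.1) and (4.2), $\mu_{j_3}>0$. If $w_j=0$ for all $j<j_3$, then the two sides of the inequality in (4.2) are $O(\eta_{j_3}^2)$ and $\asymp\eta_{j_1}\eta_{j_3}$, so the block is free.

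Otherwise let $j_2$ be the first index with $w_{j_2}\ne0$. Then $j_1<j_2<j_3$ and $n_i\ge3$. By (4.2), $z(u)_{[i]}\in\mathcal P_i$ if and only if

$$\frac{\eta_{j_2}^2}{\eta_{j_1}\eta_{j_3}}\le(1+o(1))\kappa_i,\qquad\text{where }\kappa_i=\frac{2\mu_{j_3}\|p\|^2}{\|w_{j_2}\|^2}.$$

This holds for $u=0$. We may therefore assume that $\varepsilon_{j_2}^2/(\varepsilon_{j_1}\varepsilon_{j_3})$ tends to a limit in $[0,\kappa_i]$. If the limit is positive, we call $(j_1,j_2,j_3)$ a *tight triple*, with middle index $j_2$ and outer indices $j_1,j_3$.

There are at most $m_0$ tight triples, and we have shown that $z(u)\in\mathcal P$ for large $k$ provided that

$$2u_{j_2}<u_{j_1}+u_{j_3}\qquad\text{for every tight triple.} \tag{4.3}$$

*Step 3: the first alternative.* Call $\Xi\subset\{1,\dots,s-1\}$ *closed* if each $j\in\Xi$ is the middle index of a tight triple whose outer indices lie in $\Xi\cup\{0,s\}$. Unions of closed sets are closed. Let $\Xi$ be the largest closed set, which may be empty. Then $|\Xi|\le m_0$.

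Suppose that $1\in\Xi$. Choose such a triple $(j^-,j,j^+)$ for each $j\in\Xi$. Tightness gives

$$2\log\varepsilon_j-\log\varepsilon_{j^-}-\log\varepsilon_{j^+}=O(1),\qquad \log\varepsilon_0=0,\qquad\log\varepsilon_s=\log\delta.$$

Let $(\theta_j)$ solve the system of Lemma 2.2 with $g=0$, $\theta_0=0$, and $\theta_s=1$. That system is nonsingular, so $\log\varepsilon_j=\theta_j\log\delta+O(1)$, that is, $\varepsilon_j\asymp\delta^{\theta_j}$. By (4.1), $\theta_j$ is strictly increasing in $j\in\Xi\cup\{0,s\}$. Hence $\{\theta_j:j\in\Xi\}$ is a mediated set with minimum $\theta_1$. Since $d\asymp\varepsilon_1$, (i) holds.

*Step 4: the second alternative.* Suppose that $1\notin\Xi$. Starting from $I=\{1,\dots,s-1\}$, delete indices one at a time as follows. If $I\ne\Xi$, then $I$ is not closed. So some $j\in I$ is not the middle index of any tight triple contained in $I\cup\{0,s\}$. This $j$ is not in $\Xi$, and we delete it. The process ends with $I=\Xi$.

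On $\Xi\cup\{0,s\}$ define $u_j=3^{-j}-1$. Then (4.3) holds for all triples contained in this set. Now restore the deleted indices in reverse order. A restored index $j$ is an outer index of every tight triple that it completes. We can therefore choose $u_j>0$ so large that (4.3) holds for these triples too. In the end, $u$ satisfies (4.3) and

$$u_0=0,\qquad u_1>0,\qquad u_s<0.$$

The same is true of $\tau u$ for each $\tau>0$. Thus $z(\tau u)\in\mathcal P$ for large $k$. Since $v_1,\dots,v_{s-1}\in\ker M$, (3.1) and (4.1) give

$$F(z(\tau u))=\tfrac12\exp(2\tau u_s)\,\delta^2\|v_s\|_M^2,\qquad z(\tau u)-\bar x=\exp(\tau u_1)(x-\bar x)+o(d).$$

Given $t$, choose $\tau$ so large that the first quantity is at most $\delta^2$ and $\exp(\tau u_1)\ge t$. By convexity, the point $\bar x+t\exp(-\tau u_1)\bigl(z(\tau u)-\bar x\bigr)$ has the properties in (ii). ∎

### 4.2. The optimal exponent.

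Fix $x^\circ\in\operatorname{ri}\mathcal S$, and let $\mathcal G$ be the smallest face of $\mathcal K$ that contains $x^\circ$. Then $\mathcal S\subset\mathcal G\subset\mathcal P$. Consider the condition

$$\ker M\cap\mathcal T_{\mathcal P}(x^\circ)\subset\operatorname{span}\mathcal G. \tag{4.4}$$

Table 2 describes its two sides block by block. The condition holds, for example, if $M$ is positive definite, or if $\mathcal G=\mathcal P$, which is strict complementarity.

*Table 2. The blocks of the sets in (4.4).*

| $x^\circ_{[i]}$ | $y^*_{[i]}$ | Block of $\mathcal T_{\mathcal P}(x^\circ)$ | Block of $\operatorname{span}\mathcal G$ |
|---|---|---|---|
| interior | $0$ | $\mathbb R^{n_i}$ | $\mathbb R^{n_i}$ |
| boundary, nonzero | $0$ | $\{v:\langle Jx^\circ_{[i]},v\rangle\ge0\}$ | $\mathbb Rx^\circ_{[i]}$ |
| boundary, nonzero | nonzero | $\mathbb Rx^\circ_{[i]}$ | $\mathbb Rx^\circ_{[i]}$ |
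| $0$ | arbitrary | $\mathcal P_i$ | $\{0\}$ |

**Theorem 4.2.** *There is a $\theta^*\in\Theta_{m_0}\cup\{1\}$ with the following properties.*

(i) *On each bounded subset of $\mathcal K$, $\operatorname{dist}(x,\mathcal S)\le cF(x)^{\theta^*/2}$.*

(ii) *If $\theta^*<1$, there are points $\tilde x^k\in\mathcal K\setminus\operatorname{aff}\mathcal S$ that tend to $x^\circ$ and satisfy $F(\tilde x^k)\le c\operatorname{dist}(\tilde x^k,\operatorname{aff}\mathcal S)^{2/\theta^*}$.*

(iii) *$\theta^*=1$ if and only if (4.4) holds.*

By (i) and (ii), $\theta^*$ is the largest exponent in $(0,1]$ for which (i) holds. In particular, it does not depend on $x^\circ$.

*Proof.* Let $\mathcal A=\operatorname{aff}\mathcal S$, so that $\mathcal S=\mathcal A\cap\mathcal K$. Define

$$\varphi(\delta)=\max\{\operatorname{dist}(x,\mathcal A):\ x\in\mathcal K,\ \|x-x^\circ\|\le1,\ F(x)\le\delta^2\}.$$

This function is semialgebraic and tends to $0$ as $\delta\downarrow0$. A semialgebraic function of one variable either vanishes for small $\delta>0$ or is asymptotic to a multiple of a rational power of $\delta$ (see [19]). Set $\theta^*=1$ if $\varphi(\delta)=O(\delta)$. Otherwise let $\theta^*\in(0,1)$ be defined by $\varphi(\delta)\asymp\delta^{\theta^*}$.

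(i) Contracting $x$ toward $x^\circ$ by a fixed factor shows that $\operatorname{dist}(x,\mathcal A)\le cF(x)^{\theta^*/2}$ on bounded subsets of $\mathcal K$. It remains to compare the distances to $\mathcal A$ and to $\mathcal S$.

Let $x\in\mathcal K$, $p=\Pi_{\mathcal A}(x)$, and $d=\|x-p\|$. The blocks of $\mathcal G$ are points, rays, or whole cones. Hence the projection of $x$ onto $\operatorname{span}\mathcal G$ lies in $\mathcal G$, and so $\operatorname{dist}(p,\mathcal G)\le d$. Choose $\rho>0$ such that $\mathcal G$ contains the ball in $\operatorname{span}\mathcal G$ with center $x^\circ$ and radius $\rho$. Then $p+(d/\rho)x^\circ\in\mathcal G$. Dividing by $1+d/\rho$ gives a point of $\mathcal A\cap\mathcal G=\mathcal S$. Consequently,

$$\operatorname{dist}(x,\mathcal S)\le\bigl(1+\|x-x^\circ\|/\rho\bigr)\,d.$$

(ii) Let $\theta^*<1$ and $\delta_k\downarrow0$. Let $x^k$ attain $\varphi(\delta_k)$, and put $p^k=\Pi_{\mathcal A}(x^k)$. For a fixed small $\lambda\in(0,1)$, the points $x^\circ+\frac\lambda{1-\lambda}(x^\circ-p^k)$ lie in $\mathcal S$. The point

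$$\tilde x^k=x^\circ+\lambda(x^k-p^k)$$

is a convex combination of $x^k$ and this solution. Therefore

$$\tilde x^k\in\mathcal K,\qquad F(\tilde x^k)\le\delta_k^2,\qquad \|\tilde x^k-x^\circ\|=\operatorname{dist}(\tilde x^k,\mathcal A)=\lambda\varphi(\delta_k).$$

This proves (ii).

Now apply Proposition 4.1 to $\tilde x^k$, with $\bar x=x^\circ$. Its second alternative, with $t=2/\lambda$, would give points $z^k\to x^\circ$ with $F(z^k)\le\delta_k^2$ and $\operatorname{dist}(z^k,\mathcal A)=(2+o(1))\varphi(\delta_k)$. This contradicts the definition of $\varphi$. So the first alternative holds, and $\theta^*\in\Theta_{m_0}$.

(iii) Let $\theta^*<1$, and let $v$ be a cluster point of $(\tilde x^k-x^\circ)/\|\tilde x^k-x^\circ\|$. Since $\delta_k=o(\varphi(\delta_k))$, Lemma 3.1 and (3.1) give $v\in\ker M\cap\mathcal T_{\mathcal P}(x^\circ)$. If $v$ were in $\operatorname{span}\mathcal G$, then $x^\circ+tv$ would be a solution for small $t>0$. This is impossible, because $v$ is a unit vector orthogonal to $\mathcal A-x^\circ$. Thus (4.4) fails.

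Conversely, let $v$ violate (4.4). There are points $x^\circ+tv+o(t)\in\mathcal P$ for $t\downarrow0$. At these points $F=o(t^2)$, while the distance to $\mathcal S\subset\operatorname{span}\mathcal G$ is at least $ct$. Thus $\theta^*\ne1$. ∎

## 5. The rates of convergence.

### 5.1. The rate of an arbitrary sequence.

An error bound limits only how slow a sequence can be. To obtain an exact order, we show that a sequence that does not converge linearly settles in a region where $F$ is comparable to a fixed power of the distance to its limit.

Let $\bar x\in\mathcal S$, and let $\mathcal A$ be an affine subspace through $\bar x$ whose points near $\bar x$ all belong to $\mathcal S$. We shall use $\mathcal A=\{\bar x\}$, and also $\mathcal A=\operatorname{aff}\mathcal S$ with $\bar x=x^\circ$. Put

$$d(x)=\operatorname{dist}(x,\mathcal A),\qquad U_\ell(x)=\frac{F(x)}{d(x)^\ell},\qquad\mathcal L=\{2/\theta:\theta\in\Theta_{m_0}\}.$$

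The set $\mathcal L$ is finite and contained in $[4,2^{m_0+1}]$. Fix $\bar\ell=2^{m_0+1}+1/\nu$. Call $x\in\mathcal K$ *steep* if

$$F(x)>0\qquad\text{and}\qquad\sqrt{F(x)}+H(x)<\frac{d(x)}{c_1\bar\ell}.$$

If $x^r$ is steep, (3.2) gives $d(x^{r+1})\ge\bigl(1-D_r/(\bar\ell F_r)\bigr)d(x^r)$. By Bernoulli's inequality, $d(x^{r+1})^\ell\ge(1-D_r/F_r)\,d(x^r)^\ell$ for $0<\ell\le\bar\ell$. Therefore

$$x^r\text{ is steep}\quad\Longrightarrow\quad U_\ell(x^{r+1})\le U_\ell(x^r)\quad(0<\ell\le\bar\ell). \tag{5.1}$$

**Lemma 5.1.** *There are $\Gamma\ge\max\{1,4/a\}$ and $\rho>0$ with the following property. If $x\in\mathcal K$, $\|x-\bar x\|\le\rho$, $F(x)>0$, and $x$ is not steep, then*

$$U_2(x)\ge\Gamma^{-1}\qquad\text{or}\qquad U_\ell(x)\in[\Gamma^{-1},\Gamma]\ \text{ for some }\ell\in\mathcal L.$$

*Proof.* Otherwise there are points $z_0^k\to\bar x$ in $\mathcal K$, with $F(z_0^k)>0$, that are not steep and for which the conclusion fails with $\Gamma=k$. Let

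$$\delta_k=\sqrt{F(z_0^k)},\qquad d_k=d(z_0^k),\qquad p^k=\Pi_{\mathcal A}(z_0^k).$$

Then $\delta_k=o(d_k)$, and hence $H(z_0^k)\ge cd_k$ for large $k$.

For large $k$, both $2\bar x-p^k$ and $2p^k-\bar x$ are solutions. So the point

$$z_1^k=\tfrac12z_0^k+\tfrac12(2\bar x-p^k)=\bar x+\tfrac12(z_0^k-p^k)$$

lies in $\mathcal K$ and satisfies $F(z_1^k)\le\delta_k^2$. Apply Proposition 4.1 to $z_1^k$. The first alternative would give $U_\ell(z_0^k)\asymp1$ along a subsequence for some $\ell\in\mathcal L$, which is excluded. The second, with $t=4$, gives points $z^k\in\mathcal K$ with $F(z^k)\le\delta_k^2$ and $z^k=\bar x+2(z_0^k-p^k)+o(d_k)$. Then

$$\tfrac12z^k+\tfrac12(2p^k-\bar x)=z_0^k+o(d_k)$$

is a point of $\mathcal K$ at which $F\le\delta_k^2/2$. Hence $H(z_0^k)=o(d_k)$, a contradiction. ∎

**Lemma 5.2.** *Let either $\ell\in\mathcal L\cup\{2\}$ and $0<T<\Gamma^{-1}$, or $\ell\in\mathcal L$ and $T>2^\ell\Gamma$. Then there is a $\rho_T>0$ such that*

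$$\|x^r-\bar x\|\le\rho_T,\quad d(x^r)>0,\quad U_\ell(x^r)\le T$$

*imply $d(x^{r+1})>0$ and $U_\ell(x^{r+1})\le T$.*

*Proof.* If $\rho_T\le\rho$ is small enough, the hypotheses give $U_2(x^r)<\Gamma^{-1}\le a/4$. Then $\Delta_r\le\sqrt{F_r/a}\le d(x^r)/2$, so that

$$d(x^{r+1})\ge d(x^r)/2,\qquad U_\ell(x^{r+1})\le2^\ell U_\ell(x^r).$$

This settles the case $U_\ell(x^r)\le2^{-\ell}T$.

Otherwise $U_\ell(x^r)$ lies in $(2^{-\ell}T,T]$, an interval disjoint from $[\Gamma^{-1},\Gamma]$. For $\ell'\in\mathcal L\setminus\{\ell\}$, the value $U_{\ell'}(x^r)=U_\ell(x^r)\,d(x^r)^{\ell-\ell'}$ also lies outside $[\Gamma^{-1},\Gamma]$ if $\rho_T$ is small enough. By Lemma 5.1, $x^r$ is steep, and (5.1) applies. ∎

The next lemma converts a relation between gap and distance into a rate.

**Lemma 5.3.** *Let $\{x^r\}$ be generated by Algorithm 1, with limit $\bar x$. Let $\theta\in(0,1]$, and suppose that $\operatorname{dist}(x^r,\mathcal S)\le cF_r^{\theta/2}$ for all $r$.*

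(i) *We have $\|x^r-\bar x\|=O(F_r^{\theta/2})$. If $\theta=1$, then $F_{r+1}\le\kappa F_r$ for some $\kappa<1$ and all $r$. If $\theta<1$, then $F_r=O(r^{-1/(1-\theta)})$.*

(ii) *If, in addition, $\theta<1$ and $\|x^r-\bar x\|\ge c'F_r^{\theta/2}>0$ for all large $r$, then (1.4) holds.*

*Proof.* (i) The first claim follows by summing (3.2), as in Theorem 3.4. Also, (3.2) gives $D_r\ge cF_r^{2-\theta}$, which settles the case $\theta=1$. If $\theta<1$ and $F_{r+1}>0$, the convexity of $t\mapsto t^{\theta-1}$ gives

$$F_{r+1}^{\theta-1}-F_r^{\theta-1}\ge(1-\theta)F_r^{\theta-2}D_r\ge c.$$

Summing proves the last claim.

(ii) We have $\|x^r-\bar x\|\asymp F_r^{\theta/2}$, and $1/(1-\theta)=1+2\alpha(\theta)$. So it remains to bound $F_r$ from below. By (2.1) and the Cauchy–Schwarz inequality,

$$\|x^j-x^r\|^2\le(j-r)F_r/a\qquad(j\ge r).$$

Hence there are $\sigma>0$ and $r_0$ such that, for $r\ge r_0$ and $r\le j\le r+\sigma F_r^{\theta-1}$, we have $\|x^j-\bar x\|\ge\|x^r-\bar x\|/2$. For such $r$ and $j$ it follows that

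$$F_j\ge\kappa'F_r, \tag{5.2}$$

with a constant $\kappa'>0$. Increase $r_0$ so that $\sigma F_r^{\theta-1}\ge1$ for $r\ge r_0$.

For large $j$, let $r$ be the smallest index in $[r_0,j]$ with $j\le r+\sigma F_r^{\theta-1}$. Then $r>r_0$, and minimality gives $j>\sigma F_{r-1}^{\theta-1}$. Two applications of (5.2) yield

$$F_j\ge\kappa'^2F_{r-1}\ge\kappa'^2(\sigma/j)^{1/(1-\theta)}.\qquad∎$$

We can now prove the main result.

**Theorem 5.4.** *Let $M$ be symmetric and positive semidefinite, let (1.1) be solvable, and let the splitting be regular, with $0\le\zeta<\gamma/2$. Then every sequence generated by Algorithm 1 converges to a solution $\bar x$, and exactly one of the following holds.*

(a) *For some $\kappa\in(0,1)$, $F_{r+1}\le\kappa F_r$ for all $r$ and $\|x^r-\bar x\|=O(\kappa^{r/2})$.*

(b) *For some $\theta\in\Theta_{m_0}$,*

$$\|x^r-\bar x\|\asymp r^{-\alpha(\theta)},\qquad F_r\asymp r^{-1-2\alpha(\theta)}.$$

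*Proof.* Convergence is Theorem 3.4. By (3.2), $F_r$ decreases strictly while it is positive, so finite termination falls under (a). Assume that $F_r>0$ for all $r$, and take $\mathcal A=\{\bar x\}$.

If $\liminf U_2(x^r)>0$, then (a) follows from Lemma 5.3(i) with $\theta=1$. Otherwise, Lemma 5.2 with $\ell=2$ and arbitrarily small $T$ shows that $U_2(x^r)\to0$.

Let $\ell\in\mathcal L$. By Lemma 5.2 with large $T$, the sequence $U_\ell(x^r)$ is bounded if its lower limit is finite. By the same lemma with small $T$, it tends to zero if its lower limit is zero. Hence

$$U_\ell(x^r)\to0,\qquad U_\ell(x^r)\to\infty,\qquad\text{or}\qquad U_\ell(x^r)\asymp1.$$

If the third case occurs for some $\ell=2/\theta$, then Lemma 5.3(ii) gives (b).

Suppose that it occurs for no $\ell\in\mathcal L$. By Lemma 5.1, $x^r$ is then steep for all large $r$. By (5.1), $U_{\bar\ell}(x^r)$ is bounded. On the other hand, (3.4) gives

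$$U_{\bar\ell}(x^r)\ge c\|x^r-\bar x\|^{1/\nu-\bar\ell}\to\infty.$$

This contradiction completes the proof. ∎

### 5.2. The slowest rate of a given problem.

**Theorem 5.5.** *Under the assumptions of Theorem 5.4, let $\theta^*$ be the exponent of Theorem 4.2, which does not depend on the splitting.*

(i) *If (4.4) holds, then every sequence generated by Algorithm 1 satisfies (a) of Theorem 5.4.*

(ii) *If (4.4) fails, then every sequence satisfies $\|x^r-\bar x\|=O(r^{-\alpha(\theta^*)})$. Moreover, there is a nonempty open set $\Omega\subset\mathcal K$ such that every sequence with $x^0\in\Omega$ satisfies (1.4) with $\theta=\theta^*$.*

*In particular, the method converges linearly from every initial point if and only if (4.4) holds.*

*Proof.* Every sequence is bounded. So (i) and the upper bound in (ii) follow from Theorem 4.2 and Lemma 5.3(i).

Let $\theta^*<1$ and $\ell=2/\theta^*$. We use Lemma 5.2 with the base point $x^\circ$ and $\mathcal A=\operatorname{aff}\mathcal S$. By Theorem 4.2(ii), there is a $T>2^\ell\Gamma$ such that

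$$\{x\in\mathcal K:\ \|x-x^\circ\|<\rho',\ d(x)>0,\ U_\ell(x)<T\}$$

is nonempty for every $\rho'>0$. This set is relatively open in $\mathcal K$, so its interior $\Omega$ is nonempty.

If $\rho'$ is small, (3.4) shows that every sequence starting in $\Omega$ stays within distance $\rho_T$ of $x^\circ$. By induction, Lemma 5.2 gives $d(x^r)>0$ and $U_\ell(x^r)\le T$ for all $r$. The limit $\bar x$ lies in $\mathcal A$, and therefore

$$0<F_r\le Td(x^r)^\ell\le T\|x^r-\bar x\|^\ell.$$

Now apply Theorem 4.2(i) and Lemma 5.3(ii). ∎

### 5.3. Every exponent occurs.

**Theorem 5.6.** *For every product $\mathcal K$ of second-order cones and every $\theta\in\Theta_{m_0}$, there are a symmetric positive semidefinite $M$ with positive diagonal and a vector $q$ such that (1.1) has a unique solution and $\theta^*=\theta$. Consequently, for every regular splitting of $M$, (1.4) holds for an open set of initial points.*

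*Proof.* Let $V$ be mediated, with $|V|\le m_0$ and $\min V=\theta$. Write $v=(v^-+v^+)/2$ with $v^-<v<v^+$ in $V\cup\{0,1\}$. Assign to each $v\in V$ its own factor of dimension at least three. Replace the first three coordinates $(t_1,t_2,t_3)$ of this factor by

$$\lambda_v=t_1+\frac{t_2+t_3}{\sqrt2},\qquad\mu_v=t_1-\frac{t_2+t_3}{\sqrt2},\qquad\xi_v=\frac{t_2-t_3}{\sqrt2}.$$

Let $w$ collect all other coordinates of $x$. Membership in $\mathcal K$ implies $\lambda_v,\mu_v\ge0$ and $\xi_v^2\le\lambda_v\mu_v$ for all $v$, and it is equivalent to these conditions when $w=0$.

With the constants $\xi_0=1$ and $\xi_1=0$, define $M$ and $q$ so that, up to an additive constant, $f$ equals

$$F(x)=\frac12\sum_{v\in V}\Bigl[(\lambda_v-\xi_{v^-})^2+(\mu_v-\xi_{v^+})^2\Bigr]+\frac12\|w\|^2.$$

The matrix $M$ is positive semidefinite with positive diagonal. The function $F$ vanishes at the point $\bar x\in\mathcal K$ that has $\lambda_v=1$ when $v^-=0$ and all other coordinates zero.

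For $0<\delta\le1$, the point given by

$$\lambda_v=\delta^{v^-},\qquad\mu_v=\delta^{v^+},\qquad\xi_v=\delta^v,\qquad w=0$$

lies in $\mathcal K$. It has $F\le c\delta^2$, and its distance from $\bar x$ is at least $c'\delta^\theta$.

Conversely, let $x\in\mathcal K$ and $F(x)\le\delta^2$, where $0<\delta\le1$. Put $g_v=|\xi_v|+\delta$ for $v\in V\cup\{0,1\}$. For $v\in V$ we have $\lambda_v\le\sqrt2\,g_{v^-}$ and $\mu_v\le\sqrt2\,g_{v^+}$, and hence

$$g_v^2\le2\xi_v^2+2\delta^2\le6g_{v^-}g_{v^+}.$$

Choose a constant $L$ with $2L(v-v^-)^2>\log6$ for all $v\in V$. The numbers

$$u_v=\log(g_v/\delta^v)+Lv^2$$

then satisfy $2u_v<u_{v^-}+u_{v^+}$ for $v\in V$. So their maximum is attained at $0$ or $1$, and it is at most $L+\log2$. Therefore $|\xi_v|\le c\delta^v\le c\delta^\theta$ for $v\in V$. It follows that $\|x-\bar x\|\le c\delta^\theta$.

Thus $\mathcal S=\{\bar x\}$ and $\theta^*=\theta$. The last assertion follows from Theorem 5.5. ∎

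## 6. Conclusion.

For solvable SOCLCPs with a symmetric positive semidefinite matrix, Theorems 5.4 and 5.6 give the complete list of convergence rates of regular splittings. Besides linear convergence, they are the rates $r^{-\alpha(\theta)}$ with $\theta\in\Theta_{m_0}$. The linear convergence theorems of [15] and [22] extend to a given problem precisely when (4.4) holds.

The proofs use the algorithm only through (2.1), so they apply to any method that satisfies these two inequalities. For example, let $f$ be half the squared distance to an affine subspace that meets $\mathcal K$, and take $B=I$. Algorithm 1 with $\zeta=0$ is then the method of alternating projections. In the examples of Theorem 5.6, $F$ is comparable to the squared distance to its affine zero set. Hence alternating projections between $\mathcal K$ and an affine subspace that meets it have exactly the same list of rates.

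The analysis relies on the symmetry of $M$, and the constants in (1.4) are not explicit. The rates for nonsymmetric positive semidefinite matrices remain to be determined, as does the complexity of computing $\theta^*$ from $M$ and $q$.
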